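# Circuit Knitting Overhead Need Not Grow with the Total Entanglement Cost of Distinct Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circuit knitting replaces the gates that connect two quantum processors by a signed combination of local operations and classical communication (LOCC), at the price of a sampling overhead. Jing, Zhu and Wang showed that, for many copies of one gate, this overhead is exponential in the total entanglement cost under positive-partial-transpose (PPT) operations. We show that this law does not extend to a parallel layer of distinct noisy gates. For every $r$ and $K\ge1$ we construct $r$ bipartite channels, on registers that grow with $r$ and $K$, each with regularized exact PPT cost at least $\log K$. Their tensor product can be knitted exactly by LOCC with overhead at most $7200K+1$, independently of $r$. Up to the constant, a single one of the gates already forces this overhead. A second construction tolerates simulation errors. It shows that, for layers with $r$ types of gates, the best dimension-independent linear bound on the logarithm of the overhead is a fraction $1/r$ of the total cost. The effect appears already for two explicit gates on $O(n)$ qubits: the swap test and a state preparation each have regularized overhead at least $2^n$, while together they have overhead $O(2^n)$. It follows that the exact and vanishing-error PPT entanglement costs of bipartite channels are maximally non-additive, although the exact cost of states is additive.

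## I. Introduction

A circuit that is too wide for one processor can be split between two. In circuit knitting, the gates that cross the cut are written as a linear combination of LOCC channels, and the terms are sampled at random [1, 2]. The smallest $\ell_1$-norm of the coefficients is the $\gamma$-factor. The standard estimator uses a number of shots proportional to $\gamma^2$.

Cutting several gates together is cheaper than cutting them one at a time [2–5]. For two-qubit unitaries the gain is known exactly [3]:
$$\gamma(U_1\otimes\dots\otimes U_r)=2\prod_j\gamma^\infty(U_j)-1,$$
where $\gamma^\infty$ is the overhead per gate when many identical copies are cut together. Thus grouping different two-qubit unitaries gives no better exponent than grouping identical ones.

Jing, Zhu and Wang [6] studied general bipartite channels and related the exponent to entanglement. Their inequality $\gamma^\infty_{\rm PPT}(\mathcal N)\ge2^{E^{\rm PPT}_{C,0}(\mathcal N)}$ makes the overhead of identical gates exponential in their total exact PPT entanglement cost. For distinct gates they give a product bound in terms of quantum capacities, and they ask how much can be gained by grouping gates. Their last appendix also states a product bound in terms of one-shot exact PPT costs. That derivation uses the additivity of the max-logarithmic negativity, which fails [7]. The natural repair is to use regularized costs:
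$$\gamma_{\rm LOCC}(\mathcal N_1\otimes\dots\otimes\mathcal N_r)\ \overset{?}{\ge}\ \prod_{j=1}^r2^{E^{\rm PPT}_{C,0}(\mathcal N_j)}.\tag{1}$$

There is good evidence for (1). It holds for identical gates and for two-qubit unitaries. It holds for all state preparations, because Lami, Mele and Regula proved that the exact PPT cost of states is additive [7]; that cost now also has a single-letter formula [8]. Additivity has recently been shown for the LOCC cost of qubit-to-qubit channels as well [9]. We know of no earlier example in which the regularized $\gamma$-factor fails to be multiplicative.

### A. Summary of results

We show that (1) fails as badly as it can. The left side is always at least the largest factor on the right, and we construct layers in which it is hardly larger.

- **Two gates (Theorem 1).** The swap test on $n+n$ qubits and the preparation of an explicit state of $3n+3n$ qubits each cost at least $n$ ebits. Their joint $\gamma$-factor is at most $14\cdot2^n+7$, whereas (1) would give $4^n$.
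- **Any number of gates (Theorem 2).** There are $r$ gates of exact cost at least $\log K$ each whose joint $\gamma$-factor is at most $7200K+1$, whereas (1) would give $K^r$.
- **Any number of gates, with errors allowed (Theorem 3).** For every $\delta>0$ there are $r$ gates and a number $\ell>0$ such that each gate has vanishing-error cost at least $\ell$ and the joint $\gamma$-factor is at most $2^{(1+\delta)\ell}$.

All lower bounds are regularized and hold against PPT operations. All upper bounds are exact one-shot LOCC decompositions. The gates are not unitary, and in Theorems 2 and 3 their registers grow rapidly with $r$.

The saving has a simple origin. A gate that measures its input discards the entanglement in it. If another gate must output entanglement of the same kind, a joint decomposition can forward the first gate's input to the second gate's output. The difficulty is to make each input useful to other gates but insufficient for copies of the same gate. We prove this insufficiency with chains of partial transposes, adapted from the hierarchy of Ref. [7] (see also Ref. [10]). Each gate needs a chain of a different length, which is why the lower bounds do not multiply.

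Sec. II fixes the definitions, Sec. III presents the constructions, and Sec. IV draws the consequences for lower bounds. Sec. V concludes. The proofs of the theorems are in the appendices.

## II. Preliminaries

### A. Two ways to simulate a bipartite channel

A bipartite channel maps $AB$ to $A'B'$, where Alice holds $AA'$ and Bob holds $BB'$. All systems are finite-dimensional and logarithms are binary. We write $\Gamma$ for transposition on Alice's systems. A channel $\mathcal M$ is PPT if $\mathcal M^\Gamma=\Gamma\circ\mathcal M\circ\Gamma$ is also a channel. With SEP denoting separable channels, ${\rm LOCC}\subset{\rm SEP}\subset{\rm PPT}$.

*Simulation by sampling.* For $\mathcal F\in\{{\rm LOCC},{\rm SEP},{\rm PPT}\}$, let
$$\gamma_{\mathcal F}(\mathcal N)=\inf\Big\{\sum_j|\alpha_j|:\ \mathcal N=\sum_j\alpha_j\mathcal M_j,\ \ \mathcal M_j\text{ channels in }\mathcal F\Big\}.$$
This is submultiplicative under tensor products, so
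$$\gamma^\infty_{\mathcal F}(\mathcal N):=\lim_{t\to\infty}\gamma_{\mathcal F}(\mathcal N^{\otimes t})^{1/t}=\inf_t\gamma_{\mathcal F}(\mathcal N^{\otimes t})^{1/t}.\tag{2}$$
Let $\gamma^\varepsilon_{\mathcal F}(\mathcal N)$ be the infimum of $\gamma_{\mathcal F}(\mathcal N')$ over channels with $\|\mathcal N'-\mathcal N\|_\diamond\le\varepsilon$. As in Ref. [6], the smoothed regularized factor is
$$\tilde\gamma^\infty_{\mathcal F}(\mathcal N)=\lim_{\varepsilon\to0}\limsup_{t\to\infty}\gamma^\varepsilon_{\mathcal F}(\mathcal N^{\otimes t})^{1/t}.$$

*Simulation with entanglement.* Let $\Phi_k$ be the maximally entangled state of Schmidt rank $k$. The one-shot cost $E^{(1)}_\varepsilon(\mathcal N)$ is the least $\log k$ for which some PPT channel $\Lambda$ satisfies $\|\Lambda(\,\cdot\otimes\Phi_k)-\mathcal N\|_\diamond\le\varepsilon$. The exact and vanishing-error parallel costs are [6, 11, 12]
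$$E^{\rm PPT}_{C,0}(\mathcal N)=\limsup_{t\to\infty}\tfrac1tE^{(1)}_0(\mathcal N^{\otimes t}),\qquad E^{\rm PPT}_{C}(\mathcal N)=\lim_{\varepsilon\to0}\limsup_{t\to\infty}\tfrac1tE^{(1)}_\varepsilon(\mathcal N^{\otimes t}).$$
They are lower bounds on the corresponding costs under separable channels and LOCC.

The following link between the two kinds of simulation is known (see Ref. [6] and Sec. 5.1.4.7 of Ref. [13]). Appendix A includes a short proof.

**Lemma 1.** *For every bipartite channel, $E^{\rm PPT}_{C,0}=\log\gamma^\infty_{\rm PPT}$ and $E^{\rm PPT}_C=\log\tilde\gamma^\infty_{\rm PPT}$.*

## III. Distinct gates can be knitted for the price of one

### A. Two gates on linearly many qubits

Let $d=2^n$. Let $F$ be the swap on $\mathbb C^d\otimes\mathbb C^d$, and let $P_\pm=(I\pm F)/2$. The first gate is the destructive swap test, whose outcome goes to Alice:
$$\mathcal S(X)={\rm Tr}[P_+X]\,|0\rangle\langle0|+{\rm Tr}[P_-X]\,|1\rangle\langle1|.$$
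For the second gate, define two operators on $\mathbb C^{d^2}\otimes\mathbb C^{d^2}$, with $x,y\in\{0,1\}^{2n}$:
$$C=\sum_x|xx\rangle\langle xx|,\qquad H=\frac1d\sum_{x,y}(-1)^{x\cdot y}|xx\rangle\langle yy|.$$
Since $H^2=C$ and ${\rm Tr}\,H=0$, the operator
$$\omega=\frac{I\otimes C+F\otimes H}{d^4}=\frac1{d^4}\sum_\pm P_\pm\otimes(C\pm H)$$
is a state. It correlates a data-hiding pair of Werner states [14] with two states of flower type [15, 16]. Let $\mathcal P$ be the channel with trivial input that prepares $\omega$.

**Theorem 1.** *For all $n,t\ge1$ and $0\le\varepsilon<1$,*
$$\gamma^\varepsilon_{\rm PPT}(\mathcal S^{\otimes t})\ge(1-\varepsilon)d^t,\qquad\gamma^\varepsilon_{\rm PPT}(\mathcal P^{\otimes t})\ge(1-\varepsilon)d^t,$$
*while*
$$\gamma_{\rm LOCC}(\mathcal S\otimes\mathcal P)\le14d+7.$$

The proof is in Appendix B. Reading the expectation of $F$ has overhead of order $d$, and so does preparing the term containing $H$. In the one term of $\mathcal S\otimes\mathcal P$ that requires both, $F$ is read at the input and written at the output. A local twirl does this at constant overhead without measuring $F$. The theorem violates (1) for every $n\ge4$.

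### B. Any number of gates

For more gates we need many inequivalent kinds of entanglement. For even $m$, let $c_1,\dots,c_m$ be the Majorana operators on $m/2$ qubits,
$$c_{2k-1}=Z_1\cdots Z_{k-1}X_k,\qquad c_{2k}=Z_1\cdots Z_{k-1}Y_k.$$
They satisfy $c_ac_b+c_bc_a=2\delta_{ab}I$. Give these qubits to Bob, give $\mathbb C^m$ to Alice, and set
$$\Pi_m=\frac1m\sum_{a,b=1}^m|a\rangle\langle b|\otimes c_ac_b,\qquad\rho_m=\frac{\Pi_m}{{\rm Tr}\,\Pi_m}.$$
Here $\Pi_m=VV^\dagger$ for the isometry $V=m^{-1/2}\sum_a|a\rangle\otimes c_a$. It is the familiar projector onto the spinor part of a vector-spinor. The anticommutation relations give
$$\Pi_m^\Gamma=\frac2mI-\Pi_m,\qquad{\rm Tr}\,\Pi_m=\frac1m{\rm Tr}\,I.\tag{3}$$

By LOCC, $\rho_M$ can be turned into $\rho_m$ for any even divisor $m$ of $M$ (Appendix C). The next proposition says that, for large $m$, it is worth little more than one copy of $\rho_m$, however large $M$ is.

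**Proposition 1.** *Let $p$ and $M$ be positive even integers and let $m=p^2$. For all integers $u,v\ge0$, every PPT channel $\mathcal M$ satisfies*
$${\rm Tr}\big[\Pi_m^{\otimes v}\,\mathcal M(\rho_M^{\otimes u})\big]\le(2p+1)^u\,(2/p)^v.$$

The *exchange gate* with parameters $(M,u;m,v)$ is the channel
$$\mathcal G(X)={\rm Tr}[\Pi_M^{\otimes u}X]\,\rho_m^{\otimes v}+{\rm Tr}[(I-\Pi_M^{\otimes u})X]\,\pi.\tag{4}$$
Throughout, $\pi$ is the maximally mixed state of the system in question. By Proposition 1, this gate is expensive when $v>u$ and $m$ is large. If $m\ll M$, it also wastes most of the value of its input, which a gate with larger $m$ can use.

**Theorem 2.** *For every integer $r\ge1$ and real $K\ge1$ there are bipartite channels $\mathcal N_1,\dots,\mathcal N_r$ such that*
$$\gamma^\infty_{\rm PPT}(\mathcal N_j)\ge K\quad\text{for all }j,\qquad\gamma_{\rm LOCC}(\mathcal N_1\otimes\dots\otimes\mathcal N_r)\le7200K+1.$$
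*Each channel involves $O(r\log(2rK))$ qubits on Alice's side and $2^{O(r\log(2rK))}$ qubits on Bob's side.*

Each $\mathcal N_j$ applies an exchange gate with a small probability and an LOCC channel otherwise, so its lower bound relies on exact simulation. The next theorem uses exchange gates alone and does not have this restriction.

**Theorem 3.** *For every integer $r\ge1$ and every $\delta>0$ there are exchange gates $\mathcal G_1,\dots,\mathcal G_r$ and a number $\ell>0$ such that, for all $t\ge1$, all $j$ and all $0\le\varepsilon<1$,*
$$\gamma^\varepsilon_{\rm PPT}(\mathcal G_j^{\otimes t})\ge(1-\varepsilon)2^{t\ell},\qquad\gamma_{\rm LOCC}(\mathcal G_1^{\otimes t}\otimes\dots\otimes\mathcal G_r^{\otimes t})\le2^{(1+\delta)t\ell}.$$

For fixed $r$ and $\delta$, the number of qubits is linear in $t$. The constant in our construction is doubly exponential in $r$. Proposition 1 is proved in Appendix C, and the two theorems in Appendices D and E.

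## IV. Limits of lower bounds for multiple gates

### A. Non-additivity of the entanglement cost

Feeding a fixed product state to $\mathcal N'$ and discarding its output shows that
$$\gamma^\varepsilon_{\mathcal F}(\mathcal N\otimes\mathcal N')\ge\gamma^\varepsilon_{\mathcal F}(\mathcal N).\tag{5}$$
The cost of a tensor product is therefore at least the cost of each factor. Lemma 1, Eq. (2) and Theorems 1 and 3 show that it can be essentially that small.

**Corollary 1.** *Let $E$ be $E^{\rm PPT}_{C,0}$ or $E^{\rm PPT}_C$. Then*
$$E(\mathcal S)\ge n,\qquad E(\mathcal P)\ge n,\qquad E(\mathcal S\otimes\mathcal P)\le n+5.$$
*For every $r$ and $\delta>0$ there are $r$ bipartite channels of positive cost with*
$$E(\mathcal G_1\otimes\dots\otimes\mathcal G_r)\le(1+\delta)\min_jE(\mathcal G_j).$$
*The same statements hold for $\log\gamma^\infty_{\mathcal F}$ and $\log\tilde\gamma^\infty_{\mathcal F}$ with $\mathcal F={\rm SEP}$ or $\mathcal F={\rm LOCC}$.*

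The last sentence holds because all these quantities lie between $\log\tilde\gamma^\infty_{\rm PPT}$ and $\log\gamma_{\rm LOCC}$.

### B. What remains of the product bound

**Corollary 2.** *Let $E$ be $E^{\rm PPT}_{C,0}$ or $E^{\rm PPT}_C$. A layer with $t_j$ copies of $\mathcal N_j$, for $j=1,\dots,r$, satisfies*
$$\log\gamma_{\rm LOCC}\Big(\bigotimes_{j=1}^r\mathcal N_j^{\otimes t_j}\Big)\ge\frac1r\sum_{j=1}^rt_jE(\mathcal N_j).$$
*For no $r$ can $1/r$ be replaced by a larger constant that is valid for all channels.*

**Proof.** By (2), (5) and Lemma 1, the left side is at least $\max_jt_jE(\mathcal N_j)$. For the gates of Theorem 3 with all $t_j=t$, the left side is at most $(1+\delta)t\ell$ and the sum is at least $rt\ell$. ∎

One might hope to keep the product form by changing the measure. Theorem 2 shows that any such measure must nearly vanish on some very expensive gates.

**Corollary 3.** *Let $f$ be any real function on bipartite channels such that $\gamma_{\rm LOCC}(\bigotimes_j\mathcal N_j)\ge\prod_j2^{f(\mathcal N_j)}-1$ for every finite layer. For all $K\ge1$ and $\eta>0$, some channel has $E^{\rm PPT}_{C,0}(\mathcal N)\ge\log K$ and $f(\mathcal N)\le\eta$.*

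**Proof.** The gates of Theorem 2 satisfy $\sum_jf(\mathcal N_j)\le\log(7200K+2)$. Take $r$ large. ∎

In particular, the capacity in the product bound of Ref. [6] cannot be replaced by any non-negative, non-decreasing function of the exact PPT cost other than zero.

**Remark.** The dimensions in Theorem 2 must grow with $r$ when $K>1$. Let $J$ be the Choi state of $\mathcal N$, of total dimension $D$, and write $\|J^\Gamma\|_1=1+2\eta$. Then $J^\Gamma+\eta I\ge0$, so adding $D\eta$ times the completely depolarizing channel gives $\gamma_{\rm PPT}(\mathcal N)\le1+2D\eta$. Since $\|J^\Gamma\|_1$ is multiplicative and at most $\gamma_{\rm PPT}$,
$$\gamma_{\rm PPT}\Big(\bigotimes_j\mathcal N_j\Big)\ge\prod_j\Big(1+\frac{\gamma_{\rm PPT}(\mathcal N_j)-1}{D_j}\Big).$$

## V. Concluding remarks

The exponential bound of Ref. [6] applies to a layer regarded as a single channel. Our examples show that it cannot be evaluated gate by gate. Without further information about the gates, their individual costs force little more than the overhead of the most expensive type. They also address the gate-grouping question of that work: grouping unlike gates can give an exponential saving over optimal grouping of like gates, even when the gates act on disjoint registers.

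The mechanism needs gates that discard part of their input, so it leaves the known formulas for unitaries untouched. We do not know whether Theorem 2 holds with ${\rm poly}(r)$ qubits on both sides. Our decompositions use negative coefficients, so they do not decide whether the LOCC entanglement cost of bipartite channels is additive.

## Appendix A: Notation and tools

**Proof of Lemma 1.** Suppose $\mathcal N'=\Lambda(\,\cdot\otimes\Phi_k)$ with $\Lambda$ a PPT channel. There are separable states $\sigma_\pm$ with $\Phi_k=k\sigma_+-(k-1)\sigma_-$ [17]. Hence $\gamma_{\rm PPT}(\mathcal N')\le2k-1$.

Conversely, suppose $\mathcal N'=\sum_j\alpha_j\mathcal M_j$ with PPT channels $\mathcal M_j$. Put $\gamma=\sum_j|\alpha_j|$, $\bar{\mathcal M}=\sum_j|\alpha_j|\mathcal M_j/\gamma$ and $k=\lceil\gamma\rceil+1$. Following Ref. [18], let $\Lambda$ measure $\{\Phi_k,I-\Phi_k\}$ on the resource and apply $\mathcal N'$ or $\bar{\mathcal M}$ accordingly. Then $\Lambda(\,\cdot\otimes\Phi_k)=\mathcal N'$. Since $\Phi_k^\Gamma=(P_+-P_-)/k$ on $\mathbb C^k\otimes\mathbb C^k$,
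$$\Lambda^\Gamma=\frac1k\sum_\pm\big[(k\mp1)\bar{\mathcal M}^\Gamma\pm\mathcal N'^{\,\Gamma}\big]\otimes{\rm Tr}[P_\pm\,\cdot\,].$$
This is completely positive because $k-1\ge\gamma$.

Applying both statements to the channels $\mathcal N'$ within distance $\varepsilon$ of the target shows that $2^{E^{(1)}_\varepsilon}$ and $\gamma^\varepsilon_{\rm PPT}$ agree within a factor of 3. Regularization removes this factor. ∎

### Upper bounds

We build decompositions from instruments whose outcome decides a sign, as in Refs. [2, 19]. Say that a map $\mathcal E$ *has weight $c$*, and write $\nu(\mathcal E)\le c$, if
$$\mathcal E=c\,(\mathcal I^+-\mathcal I^-)$$
for some two-outcome LOCC instrument $(\mathcal I^+,\mathcal I^-)$. Operators are treated as maps with trivial input, and functionals as maps with trivial output.

The maps $\mathcal I^+-\mathcal I^-$ form a convex set that is symmetric about zero. The set is closed under composition and tensor products, by multiplying the signs. Therefore a weight can always be increased, weights add under sums, and weights multiply under composition and tensor products. LOCC channels, single branches of LOCC instruments and separable states have weight 1. A Hermitian operator $S$ held by one party has weight $\|S\|_1$.

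Let $\mathcal R(Y)={\rm Tr}[Y]\,\pi$ be the completely depolarizing channel on the output. It is a local operation.

**Lemma 2.** *If $\nu(\mathcal E)\le c$, there are LOCC channels $\mathcal M^\pm$ with*
$$({\rm id}-\mathcal R)\circ\mathcal E=c\,(\mathcal M^+-\mathcal M^-).$$
*In particular, if $\mathcal E$ is a channel then $\gamma_{\rm LOCC}(\mathcal E)\le2c+1$. If all outputs of $\mathcal E$ are traceless, then $\mathcal E=c\,(\mathcal M^+-\mathcal M^-)$.*

**Proof.** Take $\mathcal M^\pm=\mathcal I^\pm+\mathcal R\circ\mathcal I^\mp$. For a channel, $\mathcal R\circ\mathcal E$ is the LOCC channel $X\mapsto{\rm Tr}[X]\,\pi$. In the traceless case it is zero. ∎

### Lower bounds

For Hermitian operators, write $X\prec X'$ if $-X'\le X^\Gamma\le X'$. Chains of this relation define the hierarchy for states in Ref. [7]. We run one chain at the input of a channel and one at its output.

**Lemma 3.** *(a) If $X\prec X'$ and $Y\prec Y'$, then $X\otimes Y\prec X'\otimes Y'$.*

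*(b) Let $X_0\prec\dots\prec X_p$ and $W_0\prec\dots\prec W_p=\alpha I$, with $p\ge1$. Then every PPT channel $\mathcal M$ satisfies $|{\rm Tr}[W_0\mathcal M(X_0)]|\le\alpha\,{\rm Tr}\,X_p$.*

**Proof.** Let $\beta$ be a bilinear map that sends pairs of positive operators to positive operators or non-negative numbers. If $-X'\le S\le X'$ and $-Y'\le T\le Y'$, then
$$\beta(X',Y')\pm\beta(S,T)=\tfrac12\beta(X'+S,\,Y'\pm T)+\tfrac12\beta(X'-S,\,Y'\mp T)\ge0.$$
Taking $\beta$ to be the tensor product proves (a). Taking $\beta(S,T)={\rm Tr}[T\mathcal M^\Gamma(S)]$ gives
$$|{\rm Tr}[W_i\mathcal M(X_i)]|=|{\rm Tr}[W_i^\Gamma\mathcal M^\Gamma(X_i^\Gamma)]|\le{\rm Tr}[W_{i+1}\mathcal M^\Gamma(X_{i+1})].$$
The map $\mathcal M^\Gamma$ is again a PPT channel. Iterating $p$ times and using trace preservation proves (b). ∎

We use such bounds as follows. Suppose $|{\rm Tr}[W\mathcal M(X)]|\le b$ for all PPT channels $\mathcal M$, where $\|W\|_\infty\le1$ and $\|X\|_1\le1$. Then, by linearity and the definition of the diamond norm,
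$$\gamma^\varepsilon_{\rm PPT}(\mathcal N)\ge\frac{{\rm Tr}[W\mathcal N(X)]-\varepsilon}{b}.\tag{A1}$$

## Appendix B: Proof of Theorem 1

With $Z=|0\rangle\langle0|-|1\rangle\langle1|$, the swap test is
$$\mathcal S(X)={\rm Tr}[X]\,\frac I2+{\rm Tr}[FX]\,\frac Z2.$$

*Lower bound for $\mathcal S$.* Since $F^\Gamma=d\Phi_d$, there are chains of length one,
$$F/d^2\prec\Phi_d/d,\qquad Z\prec I.$$
By Lemma 3, every PPT channel satisfies $|{\rm Tr}[Z^{\otimes t}\mathcal M((F/d^2)^{\otimes t})]|\le d^{-t}$. For $\mathcal S^{\otimes t}$ this trace equals 1. Also $\|F/d^2\|_1=\|Z\|_\infty=1$, so (A1) gives the claim.

*Lower bound for $\mathcal P$.* The operator
$$dH^\Gamma=\sum_{x,y}(-1)^{x\cdot y}|yx\rangle\langle xy|$$
is a Hermitian unitary. Hence there is a chain of length two,
$$F\otimes H\prec\Phi_d\otimes I\prec I/d.$$
Take the constant chain $1\prec1\prec1$ on the trivial input. By Lemma 3, every PPT state $\tau$ satisfies $|{\rm Tr}[(F\otimes H)^{\otimes t}\tau]|\le d^{-t}$. We have $\|F\otimes H\|_\infty=1$ and ${\rm Tr}[(F\otimes H)\omega]=1$, so (A1) gives the claim.

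*Upper bound.* The twirl $\mathcal W$ over $U\otimes U$ is an LOCC channel, and it is the orthogonal projection onto ${\rm span}\{I,F\}$ [20]. We need three weights.

(i) Let the parties twirl, measure in the computational basis and compare their outcomes. The effect for equal outcomes is $T=(I+F)/(d+1)$. Since
$$F=\frac{d+1}2(2T-I)+\frac{d-1}2I,$$
the functional ${\rm Tr}[F\,\cdot\,]$ has weight $d$.

(ii) Put $G=I-F/d=(1+1/d)(I-T)$. Then ${\rm Tr}[FG]=0$ and ${\rm Tr}\,G^2=d^2-1$, so
$$\mathcal W(X)={\rm Tr}[FX]\,\frac F{d^2}+{\rm Tr}[GX]\,\frac G{d^2-1}.$$
The state $G/(d^2-1)$ is separable, being the twirl of a product of two orthogonal vectors. The functional ${\rm Tr}[G\,\cdot\,]$ has weight $1+1/d$. Hence the map $X\mapsto{\rm Tr}[FX]\,F/d^2$ has weight $2+1/d$.

(iii) A Hermitian operator whose entries in a product basis have absolute sum $s$ has weight $2s$. Indeed, an entry of modulus $z$ contributes a term $(S_1+iS_2)\otimes(T_1+iT_2)$, where $S_j,T_j$ are Hermitian, $\|S_j\|_1\le z$ and $\|T_j\|_1\le1$. Its Hermitian part $S_1\otimes T_1-S_2\otimes T_2$ has weight $2z$, and the operator is the sum of these Hermitian parts. The absolute sums for $F/d^2$ and $H/d^2$ are $1$ and $d$. So both $H/d^2$ and $(F\otimes H)/d^4$ have weight $2d$.

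Now expand
$$\begin{aligned}(\mathcal S\otimes\mathcal P)(X)={}&{\rm Tr}[X]\,\frac I2\otimes\frac{I\otimes C}{d^4}+{\rm Tr}[FX]\,\frac Z2\otimes\frac{I\otimes C}{d^4}\\&+{\rm Tr}[X]\,\frac I2\otimes\frac{F\otimes H}{d^4}+\frac Z2\otimes\Big({\rm Tr}[FX]\,\frac F{d^2}\Big)\otimes\frac H{d^2}.\end{aligned}$$
The state $(I\otimes C)/d^4$ is separable. The four terms therefore have weights $1$, $d$, $2d$ and $(2+1/d)\,2d$, which sum to $7d+3$. Lemma 2 gives $\gamma_{\rm LOCC}(\mathcal S\otimes\mathcal P)\le14d+7$. ∎

## Appendix C: Properties of exchange gates

**Proof of Proposition 1.** By (3), $\rho_M^\Gamma=2\pi-\rho_M$. For $0\le i\le p$, put $X_i=\rho_M+2i\,\pi$. Then $X_i^\Gamma=(2i+2)\pi-\rho_M$, so $X_i\prec X_{i+1}$ for $i<p$. The chain starts at $\rho_M$ and ends with ${\rm Tr}\,X_p=2p+1$.

At the output, put
$$W_i=\alpha_iI+\Big(1-\frac ip\Big)\Pi_m,\qquad\alpha_0=\frac1{2p},\qquad\alpha_{i+1}=\alpha_i+\frac2m\Big(1-\frac ip\Big).$$
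By (3), $W_i^\Gamma=\alpha_{i+1}I-(1-i/p)\Pi_m$. For $0\le i<p$ we obtain
$$W_{i+1}-W_i^\Gamma=\Big(2-\frac{2i+1}p\Big)\Pi_m\ge0,\qquad W_{i+1}+W_i^\Gamma=2\alpha_{i+1}I-\frac1p\Pi_m\ge0.$$
Thus $W_i\prec W_{i+1}$. The chain ends at $W_p=\alpha_pI$, where
$$\alpha_p=\frac1{2p}+\frac{p+1}{p^2}\le\frac2p.$$
Since $0\le\Pi_m\le W_0$, Lemma 3 gives
$${\rm Tr}[\Pi_m^{\otimes v}\mathcal M(\rho_M^{\otimes u})]\le{\rm Tr}[W_0^{\otimes v}\mathcal M(X_0^{\otimes u})]\le(2/p)^v(2p+1)^u.\qquad∎$$

The next lemma gives the weights of testing, forwarding and creating the states $\rho_m$.

**Lemma 4.** *Let $m$ and $M$ be even, with $m$ dividing $M$.*

*(a) The functional ${\rm Tr}[\Pi_m\,\cdot\,]$ has weight $1$, and $\rho_m^\perp=(I-\Pi_m)/{\rm Tr}(I-\Pi_m)$ is separable.*

*(b) The map $X\mapsto{\rm Tr}[\Pi_MX]\,\rho_m$ has weight $3$.*

*(c) The state $\rho_m\otimes\rho_m$ has weight $2m$.*

**Proof.** (a) We use the matching measurement of Ref. [21]. Put $Y_{ab}=-i|a\rangle\langle b|+i|b\rangle\langle a|$. For a perfect matching $\mu$ of $\{1,\dots,m\}$, the $\pm1$-valued observable
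$$O_\mu=\sum_{\{a,b\}\in\mu}Y_{ab}\otimes ic_ac_b=\sum_{\{a,b\}\in\mu}\big(|a\rangle\langle b|\otimes c_ac_b+|b\rangle\langle a|\otimes c_bc_a\big)$$
can be measured by LOCC. Alice measures the pair $\{a,b\}$ and the value of $Y_{ab}$, and Bob then measures $ic_ac_b$.

A given pair lies in a uniformly random matching with probability $1/(m-1)$. The average observable is therefore $\bar O=(m\Pi_m-I)/(m-1)$. Thus $\Pi_m=\frac1mI+\frac{m-1}m\bar O$, which gives weight 1. The LOCC effect $(I-\bar O)/2$ is separable and proportional to $I-\Pi_m$.

(b) The ordered monomials $c_S$, for $S\subseteq\{1,\dots,m\}$, form a basis of Bob's matrix algebra. Each signed permutation $c_a\mapsto s_ac_{\sigma(a)}$ preserves the anticommutation relations. It therefore defines a $*$-automorphism of that algebra and is implemented by a unitary. Let Alice apply $|a\rangle\mapsto s_a|\sigma(a)\rangle$ at the same time. Averaging over all signed permutations gives an LOCC channel $\mathcal W_m$, which is the orthogonal projection onto the invariant operators.

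The sign changes remove every $|a\rangle\langle b|\otimes c_S$ except those proportional to $|a\rangle\langle b|\otimes c_ac_b$. The permutations act on the remaining operators with two orbits, $a=b$ and $a\ne b$. The invariant operators are thus spanned by $I$ and $\Pi_m$, and
$$\mathcal W_m(X)={\rm Tr}[\Pi_mX]\,\rho_m+{\rm Tr}[(I-\Pi_m)X]\,\rho_m^\perp.\tag{C1}$$
By (a), the second term has weight 2, so the first has weight 3.

Apply this with $M$ in place of $m$. It remains to turn $\rho_M$ into $\rho_m$ by LOCC. Alice measures which of the $M/m$ consecutive blocks of length $m$ contains her index. For $a,b$ in one block, $c_ac_b$ acts only on the corresponding $m/2$ qubits, where it is the product of that block's own Majorana operators. Bob keeps those qubits and Alice relabels her basis. The resulting state is $\rho_m$.

(c) As in the argument of Hayden and Winter [22], each party entangles its two registers locally. The Hermitian unitaries $c_a\otimes c_a$ commute, so they have a joint unit eigenvector $|\phi_B\rangle$ with eigenvalues $s_a=\pm1$. Bob prepares it, and Alice prepares $|\phi_A\rangle=m^{-1/2}\sum_as_a|aa\rangle$. Then
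$$(V^\dagger\otimes V^\dagger)|\phi_A\rangle|\phi_B\rangle=m^{-3/2}\sum_as_a(c_a\otimes c_a)|\phi_B\rangle=m^{-1/2}|\phi_B\rangle.$$
Hence $\Pi_m\otimes\Pi_m$ has expectation $1/m$ in this product state.

Each of Alice's registers is maximally mixed and ${\rm Tr}_A\Pi_m=I$. So $\Pi_m\otimes I$ and $I\otimes\Pi_m$ also have expectation $1/m$. It follows that $\Pi_m\otimes(I-\Pi_m)$ and $(I-\Pi_m)\otimes\Pi_m$ have expectation zero. By (C1), applying $\mathcal W_m\otimes\mathcal W_m$ produces the separable state
$$\frac1m\,\rho_m\otimes\rho_m+\Big(1-\frac1m\Big)\rho_m^\perp\otimes\rho_m^\perp.$$
Solving for $\rho_m\otimes\rho_m$ gives weight $2m-1$. ∎

Now consider exchange gates $\mathcal G_j$ with parameters $(M,u_j;m_j,v_j)$, where each $m_j$ is an even divisor of the common value $M$. Write
$$\mathcal G_j=\mathcal D_j+\mathcal E_j,\qquad\mathcal E_j=({\rm id}-\mathcal R)\circ\mathcal T_j,$$
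where
$$\mathcal D_j(X)={\rm Tr}[X]\,\pi,\qquad\mathcal T_j(X)={\rm Tr}[\Pi_M^{\otimes u_j}X]\,\rho_{m_j}^{\otimes v_j}.$$
For a set $S$ of indices, a subscript $S$ denotes the tensor product over $j\in S$.

**Lemma 5.** *Let $w_j$, for $j\in S$, be integers with $0\le2w_j\le v_j$ and $\sum_{j\in S}(v_j-2w_j)\le\sum_{j\in S}u_j$. Then*
$$\nu(\mathcal T_S)\le\prod_{j\in S}3^{u_j}(2m_j)^{w_j},\qquad\nu(\mathcal E_S)\le2^{|S|}\prod_{j\in S}3^{u_j}(2m_j)^{w_j}.$$

**Proof.** The map $\mathcal T_S$ is a tensor product of $\sum_ju_j$ functionals ${\rm Tr}[\Pi_M\,\cdot\,]$ and $\sum_jv_j$ states. These factors can be regrouped freely, because relabelling registers within one processor is a local operation.

Create $w_j$ pairs of the outputs of gate $j$ by Lemma 4(c). Match each remaining output with a different input, possibly an input of another gate, and use Lemma 4(b). The hypothesis provides enough inputs. Treat the unmatched inputs by Lemma 4(a). Multiplying the weights gives the first bound. The second follows from $\nu({\rm id}-\mathcal R)\le2$. ∎

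## Appendix D: Proof of Theorem 2

*The gates.* Put $k=3600K$, and let $R$ be the least power of 4 with $R\ge(rk)^2$. Take exchange gates with
$$m_j=R^j,\qquad M=R^r,\qquad u_j=2,\qquad v_j=4.$$
Each involves $O(\log M)$ qubits of Alice and $O(M)$ qubits of Bob, as claimed.

Lemma 5 with $S=\{j\}$ and $w_j=1$ gives $\nu(\mathcal T_j)\le18m_j$. By Lemma 2, there are LOCC channels $\mathcal M_j^\pm$ with $\mathcal E_j=18m_j(\mathcal M_j^+-\mathcal M_j^-)$. Define
$$\mathcal L_j=\frac{\mathcal D_j+\mathcal M_j^-}2,\qquad\Delta_j=\frac{\mathcal E_j}{36m_j},\qquad\mathcal N_j=\mathcal L_j+k\Delta_j.$$
Both $\mathcal L_j$ and $\mathcal L_j+\Delta_j=(\mathcal D_j+\mathcal M_j^+)/2$ are LOCC channels. With $\lambda_j=k/(36m_j)\le1/2$, we have
$$\mathcal N_j=\tfrac12\mathcal M_j^-+\big(\tfrac12-\lambda_j\big)\mathcal D_j+\lambda_j\mathcal G_j.\tag{D1}$$
So $\mathcal N_j$ is a channel.

*Lower bound.* By (D1) and (4),
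$${\rm Tr}\big[\Pi_{m_j}^{\otimes4t}\,\mathcal N_j^{\otimes t}(\rho_M^{\otimes2t})\big]\ge\lambda_j^t.$$
Apply Proposition 1 with $p=\sqrt{m_j}$, using $2p+1\le5p/2$. For a PPT channel the same trace is at most
$$\big[(2p+1)^2(2/p)^4\big]^t\le(100/m_j)^t.$$
By (A1) with $\varepsilon=0$,
$$\gamma_{\rm PPT}(\mathcal N_j^{\otimes t})\ge(\lambda_jm_j/100)^t=K^t.$$

*Upper bound.* Expanding the tensor products and comparing the coefficients for each $S\subseteq\{1,\dots,r\}$ gives
$$\bigotimes_j\mathcal N_j=k\bigotimes_j(\mathcal L_j+\Delta_j)-(k-1)\bigotimes_j\mathcal L_j+\sum_{|S|\ge2}(k^{|S|}-k)\,\Delta_S\otimes\mathcal L_{S^c}.\tag{D2}$$
The first two terms are multiples of LOCC channels, with coefficients of total modulus $2k-1$.

Let $S$ have $s\ge2$ elements, the least being $a$ and the greatest $b$. Choose $w_a=2$, $w_b=0$ and $w_j=1$ for the other elements. Then $\sum_{j\in S}(4-2w_j)=2s$, so Lemma 5 applies and gives
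$$\nu(\mathcal E_S)\le\frac{m_a}{m_b}\prod_{j\in S}36m_j.$$
Hence $\nu(\Delta_S)\le R^{a-b}\le R^{1-s}$. Since $rk\le\sqrt R$, the last sum in (D2) has weight
$$\sum_{s\ge2}\binom rsk^sR^{1-s}\le\sum_{s\ge2}\frac{R^{1-s/2}}{s!}\le e-2<1.$$
Its outputs are traceless, because those of each $\Delta_j$ are. By Lemma 2, it is a difference of two LOCC channels. Therefore
$$\gamma_{\rm LOCC}\Big(\bigotimes_j\mathcal N_j\Big)\le(2k-1)+2=7200K+1.\qquad∎$$

## Appendix E: Proof of Theorem 3

*The gates.* Choose an integer $q\ge4$ with $(q+3)/(q-3)\le1+\delta$. Put $L=2q^{r+1}$ and $\ell=(1-3/q)L$. Take exchange gates with
$$p_j=2^{q^j},\qquad m_j=p_j^2,\qquad M=m_r,\qquad v_j=L/q^j,\qquad u_j=L/q^{j+1}.$$
All $u_j$ and $v_j$ are even integers, and
$$p_j^{v_j}=2^L,\qquad p_j^{u_j}=2^{L/q},\qquad2u_j\le v_j\le L/q,\qquad\sum_ju_j\le L/q.\tag{E1}$$

*Lower bound.* The channel $\mathcal G_j^{\otimes t}$ maps $\rho_M^{\otimes tu_j}$ to $\rho_{m_j}^{\otimes tv_j}$, which passes the test $\Pi_{m_j}^{\otimes tv_j}$ with certainty. By Proposition 1 and (E1), the output of a PPT channel on the same input passes it with probability at most
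$$\big[(4p_j)^{u_j}(2/p_j)^{v_j}\big]^t=2^{t(2u_j+L/q+v_j-L)}\le2^{-t\ell}.$$
Now (A1) gives $\gamma^\varepsilon_{\rm PPT}(\mathcal G_j^{\otimes t})\ge(1-\varepsilon)2^{t\ell}$.

*Upper bound.* Let $S$ be nonempty, with least element $a$. Choose $w_a=v_a/2$ and $w_j=0$ for the other elements. We have $v_{j'}\le u_j$ whenever $j'>j$. So the outputs of each other gate in $S$ are covered by the inputs of its predecessor in $S$, and Lemma 5 applies. Together with (E1), it gives
$$\nu(\mathcal E_S)\le2^{|S|}\,3^{L/q}\,(2m_a)^{v_a/2}\le2^{|S|}\,\Xi,\qquad\Xi:=3^{L/q}\,2^{L/(2q)}\,2^L.$$

Summing the weights in the expansion $\bigotimes_j\mathcal G_j=\sum_S\mathcal E_S\otimes\mathcal D_{S^c}$ yields $\nu(\bigotimes_j\mathcal G_j)\le3^r\,\Xi$. Lemma 2 and the inequality $r+1\le q^r=L/(2q)$ now give
$$\gamma_{\rm LOCC}\Big(\bigotimes_j\mathcal G_j\Big)\le3^{r+1}\,\Xi\le54^{L/(2q)}\,2^L\le2^{(1+3/q)L}\le2^{(1+\delta)\ell}.$$
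The bound for $t$ copies of each gate follows from submultiplicativity. ∎
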